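\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amsthm,amsfonts,amsmath,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\sgn}{sign}

\def \R {\mathbb{R}}
\def \E {\mathrm{E}}
\def \x {\mathbf{x}}
\def \w {\mathbf{w}}
\def \u {\mathbf{u}}
\def \v {\mathbf{v}}
\def \p {\mathbf{p}}
\def \q {\mathbf{q}}
\def \e {\mathbf{e}}
\def \dis {\mathrm{DIS}}
\def \ind {\mathbf{1}}

\title{A Leave-One-Out Proof of the Label Complexity of\\ Active Learning with Prior Knowledge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An active learner decides which of its instances to have labeled. Zhang, Mahdavi and Jin bounded the number of labels used by an active learner that minimizes a convex loss over shrinking balls, given the norm of the optimal linear classifier. We give an elementary proof of their bound, with the same constants. One comparison between two minimizers replaces both symmetrization and the contraction inequality, and the only probabilistic theorem we import is the bounded differences inequality. We also repair two steps of the original argument, concerning the width of the query region and the scale of the disagreement coefficient. A by-product is that the logarithmic case of the bound cannot occur under the stated assumptions.
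\end{abstract}

\section{Introduction}
Active learning tries to save labels by requesting them only where they are informative. Under the Tsybakov noise condition with parameter $\kappa>1$, the savings are in general polynomial~\cite{CN}. In~\cite{ZMJ}, the authors study a learner who knows $R=\|\w_*\|$, where $\w_*$ minimizes both a convex risk and the binary risk. Their main theorem~\cite[Theorem 6]{ZMJ} bounds the number of labels needed to find the direction of $\w_*$ to accuracy $\varepsilon$. Its proof imports four results: symmetrization, the contraction inequality, the bounded differences inequality, and the comparison of convex and binary excess risks in~\cite{BJM}.

We prove the bound using only the third of these. In each epoch it suffices that the empirical excess loss be positive on the boundary of a cone around $\w_*$, since convexity then confines the minimizer to the cone. We bound the minimum over this boundary by exchanging the losses, one at a time, for linear functions with random signs. The minimizer computed without the $i$th example is independent of that example, so its expected loss there is a true risk. This observation removes the ghost sample and the Rademacher complexity of the loss class. The whole exchange is the three-line inequality~(\ref{eqn:swap}). The true risk, in turn, is bounded from below directly by Jensen's inequality.

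Our Theorem~\ref{thm:main} differs from the printed statement in two places, each corresponding to a gap in the original proof.
\begin{itemize}
\item The disagreement coefficient is evaluated at the smallest radius at which it is used. This gives the printed $\theta(\varepsilon)$ whenever $\gamma_+\leq\kappa$, as in the examples of~\cite{ZMJ}. Without this correction the statement can fail (Appendix~\ref{app:theta}).
\item The query threshold is $r_k$ instead of $r_k\sqrt{1-r_k^2/4}$. For the unaltered threshold, Theorem~\ref{thm:narrow} gives the same bound for all sufficiently small $\varepsilon$. For the remaining $\varepsilon$ it gives the bound only up to a constant factor.
\end{itemize}
Neither Appendix~\ref{app:theta} nor Theorem~\ref{thm:narrow} is used in the proof of Theorem~\ref{thm:main}.

\section{Related Work}
Querying in a band around the current hyperplane, and halving the search region in each epoch, goes back to margin-based active learning~\cite{BBZ}. In~\cite{WS}, this scheme is made adaptive to the noise level. The disagreement coefficient was introduced in~\cite{H}, and minimax label complexities are studied in~\cite{CN,HY2}. In~\cite{HY1}, the authors develop a general theory of active learning with surrogate losses, based on localized empirical processes. We know of no proof of the theorem considered here other than the original one. The induction over epochs and the use of the disagreement coefficient below are taken from it~\cite{ZMJ}.

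The inequality in our Theorem~\ref{thm:concentration} also follows from the usual Rademacher analysis~\cite{BM}. What we contribute is its direct proof, which we have not seen elsewhere, although its ingredients are known. Treating one sign at a time by comparing two optimizers is how the contraction inequality is proved~\cite{LT,MZ}. Sums of observed losses and randomly signed future terms appear in online learning under the name of random playout~\cite{CS,RSS}. The independence of a leave-one-out solution from the omitted example underlies stability bounds~\cite{BE}.

Two further steps are standard. Restricting a convex objective to the boundary of a neighborhood is a common localization device, used for example in~\cite{CLL}. Our pointwise bound followed by Jensen's inequality is the argument of~\cite{BJM}, in the easy case of a power function.

\section{Assumptions}
We state the assumptions of~\cite{ZMJ} and derive the three consequences that we need.

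\subsection{Notations}
The examples are independent copies of $(X,Y)\in\R^d\times\{-1,+1\}$. As in~\cite[Theorem 6]{ZMJ}, $\|X\|\leq1$, and the loss $\phi$ is convex and $L$-Lipschitz. We take $d\geq2$.\footnote{For $d=1$, the query rule of~\cite{ZMJ} selects no instance after the first epoch.} The convex and binary risks of a function $f$ are
\[
\ell_\phi(f)=\E\,\phi(Yf(X)),\qquad \ell_b(f)=\Pr\{Yf(X)\leq0\}.
\]
A vector $\w$ stands for the function $\x\mapsto\w^\top\x$, and $\bar\w=\w/\|\w\|$. Let $\w_*\neq0$ minimize $\ell_\phi$ over $\R^d$, and write $\u=\bar\w_*$. Define
\[
z(\x)=\E[Y\mid X=\x],\qquad M(\w)=\{\x: z(\x)\,\w^\top\x\leq0\}.
\]
We abbreviate $\E[|z(X)|\,\ind(X\in S)]$ to $\E[|z|;S]$. The conditional risk and the $\psi$-transform are
\[
C_z(t)=\frac{1+z}{2}\phi(t)+\frac{1-z}{2}\phi(-t),\qquad
\psi(z)=\inf_{t:\,tz\leq0}C_z(t)-\inf_{t\in\R}C_z(t).
\]

\subsection{Assumptions}
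The following are in force throughout.
\begin{itemize}
\item {\bf Assumption (I)}: The learner is given $R=\|\w_*\|$.
\item {\bf Assumption (II)}: No measurable function has a smaller convex risk or a smaller binary risk than $\w_*$.
\item {\bf Assumption (III)}: For some $\ell_-,\ell_+>0$ and $\gamma_-\geq\gamma_+>0$, every $\w\neq0$ satisfies
\[
\ell_-\|\bar\w-\u\|^{\gamma_-}\leq\ell_b(\w)-\ell_b(\w_*)\leq\ell_+\|\bar\w-\u\|^{\gamma_+}.
\]
\item {\bf Assumption (IV)} (Tsybakov condition): For some $\mu>0$ and $\kappa\geq1$, every $\w\neq0$ satisfies
\[
\Pr\{\sgn(\w^\top X)\neq\sgn(\w_*^\top X)\}\leq\mu\,(\ell_b(\w)-\ell_b(\w_*))^{1/\kappa}.
\]
\item {\bf Assumption (V)}: For some $a,\gamma>0$, we have $\psi(z)\geq az^\gamma$ on $(0,1)$.
\end{itemize}
The last two are stated without numbers in~\cite{ZMJ}. By (III) and (IV), every unit vector $\v$ satisfies
\begin{equation}\label{eqn:dis}
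\Pr\{\sgn(\v^\top X)\neq\sgn(\u^\top X)\}\leq\mu\ell_+^{1/\kappa}\|\v-\u\|^{\gamma_+/\kappa}.
\end{equation}

\subsection{Consequences of Assumption (II)}
\begin{lemma}\label{lem:point}
For almost every $\x$, writing $z=z(\x)$, we have $\u^\top\x\neq0$, $z\,\u^\top\x\geq0$, and
\[
C_z(\w^\top\x)-C_z(\w_*^\top\x)\geq a|z|^\gamma\,\ind(\x\in M(\w))\qquad\text{for all }\w\in\R^d.
\]
\end{lemma}
\begin{proof}
The value $\w_*^\top\x$ minimizes both conditional risks almost everywhere. Otherwise some rational constant would do better on a set of positive probability, contradicting (II). For the binary risk this gives the first two claims. For the convex risk it shows that the left side is nonnegative, and is at least $\psi(z)=\psi(|z|)$ on $M(\w)$. Now apply (V). It extends to $z=1$ by letting $z\uparrow1$ in $C_z(t)-\inf\phi\geq az^\gamma$, for each $t\leq0$.
\end{proof}

\subsection{Consequences of Assumption (III)}
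Call $\w$ \emph{regular} if $\Pr\{\w^\top X=0\}=0$. Since $X\neq0$ almost surely, Fubini's theorem shows that Lebesgue-almost every $\w$ is regular.

\begin{lemma}\label{lem:mass}
Every $\w\neq0$ satisfies $\E[|z|;M(\w)]\geq\ell_-\|\bar\w-\u\|^{\gamma_-}$.
\end{lemma}
\begin{proof}
For regular $\w$ the left side equals $\ell_b(\w)-\ell_b(\w_*)$. In general, take regular $\w_j\to\w$. A point outside $M(\w)$ is eventually outside $M(\w_j)$, so Fatou's lemma passes the inequality to the limit.
\end{proof}

The next lemma supplies the condition $\gamma\geq1$ required by Jensen's inequality. It also determines the sign of the exponent
\[
\alpha=\gamma\gamma_--\frac{\gamma\gamma_+}{\kappa}-1 .
\]
\begin{lemma}\label{lem:exponent}
We have $\gamma>1$ and $\alpha\geq1/(\gamma-1)$.
\end{lemma}
\begin{proof}
Since $\phi$ is convex and Lipschitz, $C_z(t)\geq\phi(0)-L|zt|$. Lemma~\ref{lem:point} with $\w=0$ therefore gives $a|z|^\gamma\leq LR|z||\u^\top\x|$. Let $\v$ be a regular unit vector with $0<s=\|\v-\u\|<a/(LR)$. The set $M(\v)\cap\{z\neq0\}$ has positive probability by Lemma~\ref{lem:mass}. Almost everywhere on it, $\v^\top\x$ and $\u^\top\x$ have opposite signs, so $|\u^\top\x|\leq s$ and $|z|^{\gamma-1}\leq LRs/a<1$. This forces $\gamma>1$. By Lemma~\ref{lem:mass} and (\ref{eqn:dis}),
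\[
\ell_-s^{\gamma_-}\leq(LRs/a)^{1/(\gamma-1)}\,\mu\ell_+^{1/\kappa}s^{\gamma_+/\kappa}.
\]
Letting $s\to0$ gives $\gamma_--\gamma_+/\kappa\geq1/(\gamma-1)$, which is the second claim.
\end{proof}

\section{Algorithm}
Epoch $k$ starts from a unit vector $\w_k$. Its radius, query region and feasible set are
\[
r_k=2^{2-k},\qquad D_k=\{\x:|\bar\x^\top\w_k|\leq r_k\},\qquad \Delta_k=\{\w:\|\w-R\w_k\|\leq Rr_k\}.
\]

\begin{algorithm}[ht]
\caption{The convex algorithm of~\cite{ZMJ}, with query threshold $r_k$}\label{alg:1}
\begin{algorithmic}[1]
\STATE Choose any unit vector $\w_1$.
\FOR{$k=1,\ldots,m$}
\STATE Request the labels of the next $n_k$ instances that fall in $D_k$.
\STATE Let $\tilde\w_{k+1}$ be any minimizer over $\Delta_k$ of $\sum_{i=1}^{n_k}\phi(y_i\w^\top\x_i)$, summed over these examples.
\STATE Normalize $\tilde\w_{k+1}$ to get $\w_{k+1}$ (keep $\w_k$ if $\tilde\w_{k+1}=0$).
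\ENDFOR
\STATE Output $\w_{m+1}$.
\end{algorithmic}
\end{algorithm}

We use two geometric facts about the query region.
\begin{lemma}\label{lem:selection}
Suppose $\|\w_k-\u\|\leq r_k$, and let $\u^\top\x\neq0$.
\begin{itemize}
\item[(i)] If $\x\notin D_k$, then $(\w^\top\x)(\u^\top\x)>0$ for every $\w\in\Delta_k$.
\item[(ii)] If $\x\in D_k$, then $(\v^\top\x)(\u^\top\x)<0$ for some unit vector $\v$ with $\|\v-\u\|\leq2r_k$.
\end{itemize}
\end{lemma}

\paragraph{Remark} For $k\geq2$, the query region in~\cite{ZMJ} is the slightly smaller set
\[
D_k'=\Big\{\x:|\bar\x^\top\w_k|\leq r_k\sqrt{1-r_k^2/4}\Big\},
\]
while $D_1'=D_1$. The proof of~\cite[Theorem 5]{ZMJ} uses property (i) for $D_k'$ and $\w=\tilde\w_{k+1}$. That property holds when $\|\bar\w-\w_k\|\leq r_k$, but $\Delta_k$ contains other directions. For $r_k=1$ and $\w_k=(1,0)$, an example is $\w=R(1/5,3/5)$. Dropping the square root closes this gap at no cost in labels.

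\section{Analysis}
After recalling the disagreement coefficient, we state a concentration bound, a guarantee for one epoch, and the label complexity. The proofs not given here are in the Appendix. Fix $\varepsilon,\delta\in(0,1)$ and $m=\lceil\log_2(2/\varepsilon)\rceil$, so that $r_{m+1}\leq\varepsilon\leq r_m$.

\subsection{Basics}
Let $B(r)$ be the set of unit vectors whose sign on $X$ differs from that of $\u$ with probability at most $r$. Let $\dis(B(r))$ be the set of points on which two members of $B(r)$ differ in sign. Put
\[
\theta(t)=\sup_{r\geq t}\frac{\Pr(\dis(B(r)))}{r},\qquad
\rho_k=\mu\ell_+^{1/\kappa}(2r_k)^{\gamma_+/\kappa},\qquad
\theta=\theta(\min\{\varepsilon,\rho_m\}).
\]
If $\gamma_+\leq\kappa$, then $\theta=\theta(\varepsilon)$. Indeed, (\ref{eqn:dis}) at $\v=-\u$ gives $\mu\ell_+^{1/\kappa}2^{\gamma_+/\kappa}\geq1$, so $\rho_m\geq\varepsilon^{\gamma_+/\kappa}\geq\varepsilon$.

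We use the bounded differences inequality in the following form.
\begin{thm}[\cite{McD}]\label{thm:mcd}
Let $T$ be a function of $n$ independent random variables that changes by at most $c$ when any one of them is changed. Then $\Pr\{T\leq\E T-t\}\leq\exp(-2t^2/(nc^2))$ for all $t>0$.
\end{thm}

\subsection{Label Complexity for Convex Optimization}
\begin{thm}\label{thm:concentration}
Let $(\x_i,y_i)_{i=1}^n$ be i.i.d.\ from any distribution with $\|\x_i\|\leq1$ and $y_i=\pm1$, and set
\[
h_i(\w)=\phi(y_i\w^\top\x_i)-\phi(y_i\w_*^\top\x_i).
\]
Let $K$ be a nonempty compact set on which $\|\w-\w_*\|\leq\tau$ and $\E h_1(\w)\geq g>0$. If
\[
g\sqrt n\geq L\tau\Big(2+\sqrt{2\log(m/\delta)}\Big),
\]
then with probability at least $1-\delta/m$ the sum $\sum_ih_i$ is positive everywhere on $K$.
\end{thm}

In epoch $k$ the role of $g$ is played by
\[
g_k=a\left(\frac{\ell_-(r_k/2)^{\gamma_-}}{\theta\rho_k}\right)^{\gamma}.
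\]
In this notation, the sample size prescribed in~\cite[Theorem 5]{ZMJ} is
\[
N_k=\left(\frac{2LRr_k}{g_k}\Big(4+\sqrt{2\log(m/\delta)}\Big)\right)^2=n_0\,2^{2\alpha k},
\]
where
\[
n_0=2^{-4\alpha}\left(\frac{\mu\ell_+^{1/\kappa}2^{\gamma_-+\gamma_+/\kappa}\,\theta}{\ell_-}\right)^{2\gamma}
\left(\frac{2LR}{a}\Big(4+\sqrt{2\log(m/\delta)}\Big)\right)^2 .
\]

\begin{thm}\label{thm:induction}
Let $1\leq k\leq m$. Then $N_k\geq16$. If $\|\w_k-\u\|\leq r_k$ and $n_k\geq\frac9{16}N_k$, then, conditionally on the earlier epochs, $\|\w_{k+1}-\u\|\leq r_{k+1}$ with probability at least $1-\delta/m$.
\end{thm}

The main theorem follows by summing over the epochs.
\begin{thm}\label{thm:main}
Under Assumptions (I)--(V), run Algorithm~\ref{alg:1} with $n_k=\lfloor N_k\rfloor$. With probability at least $1-\delta$,
\[
\|\w_{m+1}-\bar\w_*\|\leq\varepsilon .
\]
The number $n$ of requested labels satisfies
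\begin{equation}\label{eqn:main}
n\leq\begin{cases}
n_0\dfrac{2^{2\alpha}}{2^{2\alpha}-1}\left(\dfrac4\varepsilon\right)^{2\alpha},&\alpha>0,\\[3mm]
n_0\log_2\dfrac4\varepsilon,&\alpha\leq0.
\end{cases}
\end{equation}
\end{thm}
\begin{proof}
We have $\|\w_1-\u\|\leq2=r_1$ and $\lfloor N_k\rfloor\geq\frac9{16}N_k$. Theorem~\ref{thm:induction} and a union bound give $\|\w_{m+1}-\u\|\leq r_{m+1}\leq\varepsilon$ with probability at least $1-\delta$. Finally, $n\leq n_0\sum_{k=1}^m2^{2\alpha k}$ and $2^m\leq4/\varepsilon$.
\end{proof}

\paragraph{Remark} We keep the second case of (\ref{eqn:main}) to match~\cite{ZMJ}, but Lemma~\ref{lem:exponent} shows that it is empty. The theorem therefore does not yield the exponential reduction inferred from it there. For instance, when $\gamma=2$, $\gamma_-=\kappa$ and $\gamma_+=1$, that case requires $\kappa\leq(1+\sqrt{17})/4$, whereas the assumptions force $\kappa\geq(1+\sqrt5)/2$.

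\subsection{Label Complexity for the Original Query Rule}
The same argument covers the narrower regions $D_k'$ if the early epochs receive more labels.
\begin{thm}\label{thm:narrow}
Run Algorithm~\ref{alg:1} with $D_k'$ in place of $D_k$ and with $n_k=\lceil\frac9{16}(1+2r_k)^{4\gamma\gamma_-}N_k\rceil$. Then $\|\w_{m+1}-\bar\w_*\|\leq\varepsilon$ with probability at least $1-\delta$. The bound (\ref{eqn:main}) holds for all $\varepsilon\leq\varepsilon_0$, where $\varepsilon_0>0$ depends only on $\gamma\gamma_-$. For every $\varepsilon$, it holds with an extra factor $5^{4\gamma\gamma_-}$.
\end{thm}

\section{Conclusion}
The label complexity bound of~\cite{ZMJ} follows from one leave-one-out comparison, Jensen's inequality and bounded differences. Under its assumptions, the exponent $\alpha$ is always positive. We have not determined whether the original query rule attains the exact constant in (\ref{eqn:main}) when $\varepsilon>\varepsilon_0$.

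\begin{thebibliography}{99}
\bibitem{BBZ} M.-F. Balcan, A. Broder, and T. Zhang. Margin based active learning. In \emph{COLT}, 2007.
\bibitem{BJM} P. L. Bartlett, M. I. Jordan, and J. D. McAuliffe. Convexity, classification, and risk bounds. \emph{Journal of the American Statistical Association}, 101:138--156, 2006.
\bibitem{BM} P. L. Bartlett and S. Mendelson. Rademacher and Gaussian complexities: risk bounds and structural results. \emph{JMLR}, 3:463--482, 2002.
\bibitem{BE} O. Bousquet and A. Elisseeff. Stability and generalization. \emph{JMLR}, 2:499--526, 2002.
\bibitem{CN} R. M. Castro and R. D. Nowak. Minimax bounds for active learning. In \emph{COLT}, 2007.
\bibitem{CS} N. Cesa-Bianchi and O. Shamir. Efficient transductive online learning via randomized rounding. arXiv:1106.2429.
\bibitem{CLL} G. Chinot, G. Lecu\'e, and M. Lerasle. Robust statistical learning with Lipschitz and convex loss functions. arXiv:1810.01090.
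\bibitem{H} S. Hanneke. A bound on the label complexity of agnostic active learning. In \emph{ICML}, 2007.
\bibitem{HY1} S. Hanneke and L. Yang. Surrogate losses in passive and active learning. arXiv:1207.3772.
\bibitem{HY2} S. Hanneke and L. Yang. Minimax analysis of active learning. \emph{JMLR}, 16:3487--3602, 2015.
\bibitem{LT} M. Ledoux and M. Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem{McD} C. McDiarmid. On the method of bounded differences. In \emph{Surveys in Combinatorics}, pages 148--188. Cambridge University Press, 1989.
\bibitem{MZ} R. Meir and T. Zhang. Generalization error bounds for Bayesian mixture algorithms. \emph{JMLR}, 4:839--860, 2003.
\bibitem{RSS} A. Rakhlin, O. Shamir, and K. Sridharan. Relax and randomize: from value to algorithms. In \emph{NIPS}, 2012.
\bibitem{WS} Y. Wang and A. Singh. Noise-adaptive margin-based active learning and lower bounds under Tsybakov noise condition. In \emph{AAAI}, 2016.
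\bibitem{ZMJ} L. Zhang, M. Mahdavi, and R. Jin. Beating the minimax rate of active learning with prior knowledge. arXiv:1311.4803, 2013.
\end{thebibliography}

\appendix

\section{More Discussion about the Disagreement Coefficient}\label{app:theta}
The proof in~\cite{ZMJ} uses $\Pr(\dis(B(\rho_k)))\leq\theta(\varepsilon)\rho_k$, which the definition guarantees only if $\rho_k\geq\varepsilon$. We show that $\theta$ cannot in general be replaced by $\theta(\varepsilon)$, for either query rule and any choice of the $n_k$. The example uses the freedom to choose among minimizers, which~\cite{ZMJ} does not restrict.

Let $\varepsilon=2^{1-m}$ with $m$ large, $\delta=1/2$, and $d=R=\varepsilon^{-2}$. Let $X=\varepsilon(S,U)$, where $U$ is uniform on $\{\pm1\}^{d-1}$ and $S$ is independent and symmetric, with $\Pr\{|S|\leq t\}=t^{20}$ on $[0,1]$. Let $z(X)$ be $S/\varepsilon$ clipped to $[-1,1]$. Take $\phi(t)=\max(0,1-t)^2$ for $t\geq-1$ and $\phi(t)=-4t$ otherwise. Then $L=4$, $\psi(z)=z^2$, and $\w_*=R\e_1$ satisfies (II).

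A unit vector $(\cos\omega,\v\sin\omega)$ with $0<\omega<\pi/2$ disagrees with $\e_1$, up to a null set, exactly when $S$ lies between $0$ and $-\v^\top U\tan\omega$. By the Khintchine and Paley--Zygmund inequalities, $\E|\v^\top U|^{20}\leq C$ and $\Pr\{|\v^\top U|\geq1/2\}\geq c$. Here and below, $c$ and $C$ denote positive absolute constants. Since $|z|\geq|S|$,
\[
c\,\omega^{21}\leq\text{binary excess risk}\leq\text{probability of disagreement}\leq C\omega^{20}.
\]
These bounds extend to $\omega\leq\pi$, because the disagreement set grows with $\omega$. Hence (III) and (IV) hold with $\gamma_-=21$, $\gamma_+=20$, $\kappa=21/20$ and absolute constants $\ell_\pm,\mu$. We have $\alpha=61/21<3$ and $\theta(\varepsilon)\leq1/\varepsilon$. With $\theta(\varepsilon)$ in place of $\theta$, the bound (\ref{eqn:main}) thus allows at most $\varepsilon^{-14}$ labels for large $m$.

With probability at least $1-\varepsilon^{-14}(3\varepsilon)^{20}$, which tends to one, the first $\varepsilon^{-14}$ examples all have $|S|\geq3\varepsilon$. Both $\w_*$ and $\w'=R(\e_1+2\varepsilon\e_2)$ then have zero loss on all of them. Either rule queries every instance in the first epoch. It also does so whenever $\w_k=\e_1$, since $|\bar X^\top\e_1|\leq\varepsilon$. The algorithm may therefore choose $\w_*$ in the first $m-1$ epochs and $\w'\in\Delta_m$ in the last. Its error is then at least $2\varepsilon/\sqrt{1+4\varepsilon^2}>\varepsilon$.

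\section{Proof of Lemma~\ref{lem:selection}}
(i) Every $\w\in\Delta_k$ satisfies $|\w^\top\bar\x-R\w_k^\top\bar\x|\leq Rr_k<R|\w_k^\top\bar\x|$. So all members of $\Delta_k$, including $\w_*$, have the same strict sign on $\x$.

(ii) If $r_k\geq1$, take $\v=-\u$. Otherwise let $\omega=\arcsin r_k$. The angle from $\u$ to $\w_k$ is at most $2\arcsin(r_k/2)<\omega$, and the angle from $\w_k$ to the hyperplane $\x^\perp$ is at most $\omega$. A rotation by less than $2\omega$ therefore takes $\u$ across this hyperplane. It moves $\u$ by at most $2\sin\omega=2r_k$. \qed

\section{Proof of Theorem~\ref{thm:concentration}}
Let $\sigma_1,\ldots,\sigma_n$ be independent uniform signs, independent of the sample. Put
\[
\lambda_i(\w)=2L\sigma_i(\w-\w_*)^\top\x_i,\qquad
T_i=\min_K\,(h_1+\cdots+h_i+\lambda_{i+1}+\cdots+\lambda_n).
\]
Fix $i\geq1$ and let $A=\sum_{j<i}h_j+\sum_{j>i}\lambda_j$. Let $\p$ minimize $A$ over $K$, and let $\q$ minimize $A+h_i$ over $K$, with ties broken lexicographically. Evaluate $A+\lambda_i$ at $\p$ and at $\q$. Using $A(\p)\leq A(\q)$, and then the Lipschitz property, we get
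\begin{equation}\label{eqn:swap}
\begin{split}
T_{i-1}&\leq A(\q)+\min\{\lambda_i(\p),\lambda_i(\q)\}\\
&=A(\q)-L|(\p-\q)^\top\x_i|+\tfrac12\big(\lambda_i(\p)+\lambda_i(\q)\big)\\
&\leq T_i-h_i(\p)+\tfrac12\big(\lambda_i(\p)+\lambda_i(\q)\big).
\end{split}
\end{equation}
The last term has mean zero, because $\sigma_i$ is independent of $(\p,\q,\x_i)$. Also $\E h_i(\p)\geq g$, because $\p\in K$ is independent of $(\x_i,y_i)$. Thus $\E T_i\geq\E T_{i-1}+g$. Since $\E\|\sum_i\sigma_i\x_i\|^2\leq n$,
\[
\E T_n\geq ng+\E T_0\geq ng-2L\tau\sqrt n\geq L\tau\sqrt{2n\log(m/\delta)}.
\]
As $|h_i|\leq L\tau$ on $K$, changing one example changes $T_n$ by at most $2L\tau$. Theorem~\ref{thm:mcd} gives $\Pr\{T_n\leq0\}\leq\delta/m$. \qed

\section{Proof of Theorem~\ref{thm:induction}}\label{app:induction}
Write $r=r_k$ and $s=r/2$. Consider the open cone $\{\w\neq0:\|\bar\w-\u\|<s\}$, and let $K$ be the part of its boundary in $\Delta_k$:
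\[
K=\Delta_k\cap\{t\v:\ t\geq0,\ \|\v\|=1,\ \|\v-\u\|=s\}.
\]
This set is compact. It contains a vector of norm $R$, obtained by rotating $\w_*$ toward $\w_k$ (in any direction if they are parallel). Every $\w=t\v\in K$ satisfies
\[
\|\w-\w_*\|\leq|t-R|+Rs\leq\tau:=\tfrac32Rr .
\]

By Lemmas~\ref{lem:point} and~\ref{lem:selection}(i), $z=0$ almost everywhere on $M(\w)\setminus D_k$. Since $M(\w)\supseteq M(\v)$, Lemma~\ref{lem:mass} gives
\begin{equation}\label{eqn:inside}
\E[|z|;M(\w)\cap D_k]\geq\ell_-(r/2)^{\gamma_-}.
\end{equation}
In particular $\Pr(D_k)>0$. By Lemma~\ref{lem:selection}(ii) and (\ref{eqn:dis}), we also have $\Pr(D_k)\leq\Pr(\dis(B(\rho_k)))\leq\theta\rho_k$. The examples of this epoch are i.i.d.\ from the distribution conditioned on $X\in D_k$. Lemma~\ref{lem:point} and Jensen's inequality therefore give, for $\w\in K$,
\[
\E h_1(\w)\geq a\,\E\big[|z|^\gamma\ind(X\in M(\w))\,\big|\,X\in D_k\big]
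\geq a\left(\frac{\E[|z|;M(\w)\cap D_k]}{\Pr(D_k)}\right)^\gamma\geq g_k .
\]

Since $n_k\geq\frac9{16}N_k$, Theorem~\ref{thm:concentration} applies. With probability at least $1-\delta/m$, the convex function $H=\sum_ih_i$ is positive on $K$. But $\w_*\in\Delta_k$, so $H(\tilde\w_{k+1})\leq H(\w_*)=0$. Hence $H\leq0$ on the segment from $\w_*$ to $\tilde\w_{k+1}$. This segment lies in $\Delta_k$, starts inside the cone and avoids $K$, so it ends inside the cone. That is, $\tilde\w_{k+1}\neq0$ and $\|\w_{k+1}-\u\|<s$.

Finally, the bounds above, applied with $\w_k=\u$, give $g_k\leq\E h_1(\w)\leq L\tau$. Thus $N_k\geq16$. \qed

\section{Proof of Theorem~\ref{thm:narrow}}
We maintain the stronger invariant $\|\w_k-\u\|\leq b_k:=r_k/(1+r_k)$ for $k\geq2$. Repeat Appendix~\ref{app:induction} with $s=b_{k+1}=r/(2+r)$. Since $s\leq r/2$ and $D_k'\subseteq D_k$, only (\ref{eqn:inside}) needs a substitute. We claim that for $\w=t\v\in K$,
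\begin{equation}\label{eqn:inside2}
\E[|z|;M(\w)\cap D_k']\geq\ell_-\left(\frac{r}{2(1+2r)^2}\right)^{\gamma_-}.
\end{equation}
This divides $g_k$ by $(1+2r)^{2\gamma\gamma_-}$, which the choice of $n_k$ compensates.

For $k=1$ every instance is queried, and (\ref{eqn:inside2}) follows from Lemma~\ref{lem:mass}. Let $k\geq2$, so that $r\leq1$. We may assume $t>0$, since $M(0)$ is the whole space. Then $t\v\in\Delta_k$ implies
\[
\w_k^\top\v\geq\sqrt{1-r^2}\geq1-r^2/2-r^4/2 .
\]
Put $\v'=\v+2r\u$. Using $\w_k^\top\u\geq1-b_k^2/2$ and $r^2-b_k^2\geq\frac34r^3$, we obtain
\[
\w_k^\top\v'\geq(1+2r)(1-r^2/2)\geq\|\v'\|(1-r^2/2).
\]
So both $\v'$ and $\u$ make an angle of at most $2\arcsin(r/2)$ with $\w_k$. The sine of this angle is the threshold defining $D_k'$, so $\v'$ and $\u$ have the same strict sign outside $D_k'$. Moreover, $M(\v')\subseteq M(\w)$ up to a null set, because $z\,\u^\top\x\geq0$. The left side of (\ref{eqn:inside2}) is therefore at least $\E[|z|;M(\v')]$. Considering the component of $\v'$ orthogonal to $\u$, we find
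\[
\left\|\frac{\v'}{\|\v'\|}-\u\right\|\geq\frac{s\sqrt{1-s^2/4}}{1+2r}\geq\frac{s}{(1+s)(1+2r)}\geq\frac{r}{2(1+2r)^2}.
\]
Lemma~\ref{lem:mass} now gives (\ref{eqn:inside2}). The accuracy claim follows by a union bound, as in Theorem~\ref{thm:main}.

It remains to count labels. Let $c_k=(1+2r_k)^{4\gamma\gamma_-}$. Since $N_k\geq16$, we have $n_k\leq\frac58c_kN_k$. The $c_k$ decrease from $5^{4\gamma\gamma_-}$ to the limit $1$, while the $N_k$ increase by Lemma~\ref{lem:exponent}. Chebyshev's sum inequality gives
\[
\sum_{k=1}^mn_k\leq\frac58\left(\frac1m\sum_{k=1}^mc_k\right)\sum_{k=1}^mN_k .
\]
The average in parentheses is always at most $5^{4\gamma\gamma_-}$. It is at most $8/5$ once $m$ exceeds a threshold depending only on $\gamma\gamma_-$. The sum $\sum_kN_k$ is bounded by the right side of (\ref{eqn:main}), as before. \qed

\end{document}
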